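# The Probability of Large Normalization Factors in the Universal Distribution: Exact Tests for Noisy Computable Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal monotone machine with random input, having printed $i-1$ given bits, fails to print another with some probability $P_i(u)$. To correct for this we multiply its $i^{th}$ prediction by $r_i=1/(1-P_i(u))$. Solomonoff bounded the expected logarithm of the total factor $N=\prod_i r_i$ when the bits come from a computable source $\mu$. We determine how much larger a function of these factors can be and still have finite expectation.

Let $g$ be a computable nondecreasing function on the nonnegative integers. Let $\mu$ be computable and *noisy*, meaning that its conditional probabilities are bounded away from zero. For every universal machine we prove

$$\underset{\mu}{E}\;N e^{c\,g(\ln N)}<\infty\ \text{ for some } c>0\iff\sum_h \frac{g(h)^2}{h^2}<\infty,$$

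$$\underset{\mu}{E}\sum_i P_i(u)\,e^{c\,g(r_i)}<\infty\ \text{ for some } c>0\iff\sum_h \frac{g(h)}{h^2}<\infty.$$

The implications from right to left hold for all computable sources.

For noisy computable sources, $N\ge e^h$ has probability $\exp(-h-h^{1/2+o(1)})$. The probability that some single factor reaches $t$ is $\exp(-t^{1+o(1)})$, and the same estimate holds for the probability that $\lfloor t/\ln t\rfloor$ factors do.

## Introduction:

Let $M$ be a universal monotone machine, and let $P(x)$ be the probability that its output begins with $x$ when its input is a sequence of fair coin tosses. Some inputs print $x$ and nothing more, so predictions made from $P$ must be normalized. For data from a computable source $\mu$, Solomonoff (Sol08) proved

$$\underset{\mu}{E}\sum_i P_i(u)\ \le\ \underset{\mu}{E}\,\ln N\ \le\ k_\mu\ln 2, \tag{1}$$

where $k_\mu$ is the length of the shortest description of $\mu$ for $M$. He regarded the second inequality as his strongest result. He also concluded that the strings found by Solovay, after which undefined output is almost certain, must be rare.

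We ask how far the logarithm in (1) can be enlarged, and how rare Solovay's strings are. The two answers are very different. For a noisy source, the product $N$ has no finite moment of order greater than one, while its largest factor has finite moments of all orders. In each case a series test gives the boundary, and the test does not depend on $M$.

All of our lower bounds come from one construction, which forces $P/\mu$ to follow a prescribed finite pattern approximately. The probability of reaching a place where this happens depends on the accuracy required and on the description of the pattern, but not otherwise on its length.

## Section I

We use only two facts about $P$. It is an enumerable semimeasure, and it dominates every enumerable semimeasure up to a constant factor. These terms are explained in the appendix. We write $\Lambda$ for the empty string and count a string among its own extensions.

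Put

$$P(u|x)=1-\frac{P(x0)+P(x1)}{P(x)},\qquad r(x)=\frac{1}{1-P(u|x)}.$$

A *source* $\mu$ is a probability measure on infinite binary sequences. Let $x_i$ be the first $i$ bits that it produces, and put

$$P_i(u)=P(u|x_{i-1}),\qquad r_i=r(x_{i-1}),\qquad N(x_i)=r_1\cdots r_i,\qquad N=\lim_i N(x_i).$$

Every $r_i$ is at least 1.

The source is *noisy* if there is an integer $B\ge2$ such that $\mu(xb)\ge\mu(x)/B$ for all strings $x$ and bits $b$. The uniform distribution is noisy, as is every nondegenerate coin.

Throughout, $g$ is a computable nondecreasing function from the nonnegative integers to themselves. For real $t\ge0$ we set $g(t)=g(\lfloor t\rfloor)$. Constants may depend on $M$, $\mu$ and $g$.

We will prove three theorems.

**Theorem 1.** *(a) If $\sum_{h\ge1} g(h)^2/h^2$ converges, then for every computable $\mu$ there is a $c>0$ with*

$$\underset{\mu}{E}\;N e^{c\,g(\ln N)}<\infty. \tag{2}$$

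*(b) If the series diverges, the expectation is infinite for every noisy computable $\mu$ and every $c>0$.*

**Theorem 2.** *(a) If $\sum_{h\ge1} g(h)/h^2$ converges, then for every computable $\mu$ there is a $c>0$ with*

$$\underset{\mu}{E}\sum_{i=1}^\infty P_i(u)\,e^{c\,g(r_i)}<\infty. \tag{3}$$

*(b) If the series diverges, the expectation is infinite for every noisy computable $\mu$ and every $c>0$.*

**Theorem 3.** *Let $S(m,t)$ be the event that $r_i\ge t$ for at least $m$ values of $i$. For every computable $\mu$ there is a $c>0$ such that, for all sufficiently large $h$ and $t$ and all $m\ge1$,*

$$\mu(N\ge e^h)\le \exp\left(-h-c\sqrt h/\ln h\right), \tag{4}$$

$$\mu(S(m,t))\le t^{-m}\exp\left(-ct/\ln^2t\right). \tag{5}$$

*If $\mu$ is also noisy, there is a $C$ such that, in the same range,*

$$\mu(N\ge e^h)\ge \exp\left(-h-C\sqrt h\right), \tag{6}$$

$$\mu(S(m,t))\ge (Ct)^{-m}\exp(-Ct). \tag{7}$$

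Write $G_q=g(2^q)$ for $q\ge0$. For $p=1,2$, the terms $g(h)^p/h^2$ with $2^q\le h<2^{q+1}$ have a sum between $G_q^p2^{-q-2}$ and $G_{q+1}^p2^{-q}$. So

$$\sum_h g(h)^p/h^2<\infty\iff\sum_q G_q^p\,2^{-q}<\infty. \tag{8}$$

### The upper bounds

For strings with $\mu(x)>0$, put $D(x)=P(x)/\mu(x)$. The *level* $J(x)$ is the least integer $j\ge0$ such that $D(y)\le2^j$ for every prefix $y$ of $x$. Let $J=\lim_i J(x_i)$.

For $j\ge1$, let $U_j$ be the set of sequences having a prefix $y$ with $P(y)>2^{j-1}\mu(y)$. Let $U_0$ be the whole space. Summing over the minimal such $y$ gives $\mu(U_j)\le2^{1-j}$. In particular, $J$ is finite with probability one.

**Lemma 1.** *Let $\mu$ be computable. Let $\theta_0\ge\theta_1\ge\cdots$ be an enumerable, summable sequence with $\theta_j\ge(j+2)^{-2}$. There is an $\eta>0$ such that, with $\delta_j=\eta\theta_j$,*

$$r_i\le1/\delta_J\quad\text{for all } i\text{, with probability one,} \tag{9}$$

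$$\underset{\mu}{E}\;N^{1+\delta_J}e^{J/2}<\infty. \tag{10}$$

*Proof.* Let $[x]$ be the set of sequences beginning with $x$, and put

$$\nu(x)=\sum_j\theta_j2^j\mu(U_j\cap[x]).$$

This is an enumerable measure of finite total mass, so $P\ge2\eta\nu$ for some $\eta>0$. Take $\eta$ small enough that $\delta_0\le1/4$.

Since $[x]\subseteq U_{J(x)}$ and $\nu(x0)+\nu(x1)=\nu(x)$,

$$D(x)\ \ge\ \frac{D(x)}{r(x)}=\frac{P(x0)+P(x1)}{\mu(x)}\ \ge\ 2\delta_{J(x)}2^{J(x)}. \tag{11}$$

We have $D(x)\le2^{J(x)}$, and the $\delta_j$ are nonincreasing, so (9) follows.

Now fix $j$, put $\delta=\delta_j$, and define

$$V(x)=N(x)^{1+\delta}\left(D(x)-\delta2^{J(x)}\right).$$

We check that $V$ is a supermartingale under $\mu$. Write $r=r(x)$ and $\beta=\delta2^{J(x)}$, so that $\beta\ge\delta D(x)$. In the step after $x$, the factor $N(x)$ is multiplied by $r$, the level does not fall, and the conditional mean of $D$ is at most $D(x)/r$. The conditional mean of $V$ is therefore at most

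$$N(x)^{1+\delta}\left(r^\delta D(x)-r^{1+\delta}\beta\right).$$

This is at most $V(x)$, because

$$D(x)(r^\delta-1)\le\delta D(x)(r-1)\le\beta(r^{1+\delta}-1).$$

Stop the process when the level first exceeds $j$. Before that time, (11) gives

$$V(x)\ge N(x)^{1+\delta}\,\delta\,2^{J(x)}.$$

At that time the level has just risen, so $D(x)>2^{J(x)-1}$ and $V(x)\ge0$. The stopped supermartingale is thus nonnegative, and it starts from $V(\Lambda)\le1$. By Fatou's lemma,

$$\underset{\mu}{E}\left[N^{1+\delta_j}\,1_{\{J=j\}}\right]\le 2^{-j}/\delta_j\le2^{-j}(j+2)^2/\eta.$$

Multiply by $e^{j/2}$ and sum over $j$. Since $e^{1/2}<2$, we obtain (10). ∎

**To prove Theorem 1(a):** Take

$$\theta_j=(j+2)^{-2}+\sum_{q:\,G_q>j}G_q2^{-q}.$$

This sequence is enumerable and nonincreasing. Its second term, summed over $j$, gives $\sum_qG_q^22^{-q}$, which is finite by (8). So Lemma 1 applies.

Given $h\ge1$, choose $q\ge0$ with $2^{q-1}<h\le2^q$. For any $j$, either $G_q\le j$ or $\theta_jh\ge G_q/2$. Hence

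$$g(h)\le g(0)+j+2\theta_jh\qquad\text{for all } h\ge0 \text{ and all } j.$$

Put $h=\ln N$, $j=J$ and $c=\min(1,\eta)/2$. Then (2) follows from (10).

**To prove Theorem 2(a):** Take

$$\theta_j=(j+2)^{-2}+\sum_{q:\,G_q>j}2^{-q}\sqrt{G_q/(j+1)}.$$

This too is enumerable and nonincreasing. It is summable by (8), since $\sum_{j<G}(j+1)^{-1/2}\le2\sqrt G$.

Given $i$, choose $q$ with $2^{q-1}<r_i\le2^q$. If $G_q>J$, then (9) gives

$$2^{q-1}<1/\delta_J\le 2^q\eta^{-1}\sqrt{(J+1)/G_q},$$

so $G_q\le4(J+1)/\eta^2$. Whether or not $G_q>J$, we have $g(r_i)\le A(J+1)$ with $A=\max(1,4/\eta^2)$.

Also $\sum_iP_i(u)\le\ln N\le N$. With $c=1/(2A)$, the sum in (3) is therefore at most $Ne^{(J+1)/2}$, and (10) applies.

**To prove (4) and (5):** Take $\theta_j=1/\big((j+2)\ln^2(j+2)\big)$.

For large $h$, either $J\ge\sqrt h/\ln h$, or else $\delta_Jh\ge\eta\sqrt h/(2\ln h)$. So when $N\ge e^h$, the variable in (10) is at least $\exp(h+c'\sqrt h/\ln h)$, for a constant $c'>0$.

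On $S(m,t)$ we have $N\ge t^m$, and (9) gives $(J+2)\ln^2(J+2)\ge\eta t$. For large $t$, the variable in (10) is then at least $t^m\exp(c''t/\ln^2t)$, for a constant $c''>0$.

Markov's inequality gives both bounds. Its constant factor is absorbed by making $c$ smaller.

### Forcing a pattern

From now on $\mu$ is noisy and computable. Note that

$$\mu(x0^\ell)\le(1-1/B)^\ell\mu(x)\le e^{-\ell/B}\mu(x). \tag{12}$$

A *pattern of depth $L$ at $x$* is a function $f$ from the strings of length at most $L$ to $[0,1]$, with $f(\Lambda)=1$ and

$$f(y)\mu(xy)\ge f(y0)\mu(xy0)+f(y1)\mu(xy1)\qquad(|y|<L). \tag{13}$$

**Lemma 2.** *Suppose that from $n\ge1$ and $j\ge0$ we can compute a rational tolerance $\theta_{n,j}\in(0,1]$ and an integer $L_{n,j}\ge1$. Suppose that, given also $x$, we can compute to any accuracy a pattern $f_{n,j,x}$ of depth $L_{n,j}$ at $x$. Assume that $\sum_j\theta_{n,j}=\infty$ for every $n$.*

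*Then there is a $\gamma\in(0,1]$, independent of $n$, with the following property. For each $n$ there is a prefix-free set $X_n$, whose members $x$ carry an integer rank $j=j(x)\ge0$ and a number $a=a(x)>0$. With $f=f_{n,j,x}$, $L=L_{n,j}$ and $\theta=\theta_{n,j}$, they satisfy*

$$D(xy)\ge\gamma af(y)\qquad(0\le|y|\le L), \tag{14}$$

$$D(xy)\le a\,(8f(y)+\theta)\qquad(1\le|y|\le L), \tag{15}$$

$$\sum_{i<j(x)}\theta_{n,i}<8B. \tag{16}$$

*Moreover,*

$$\sum_{x\in X_n}B^{j(x)}\mu(x)\ge(2n)^{-2B}. \tag{17}$$

The idea is to lay out the pattern with a semimeasure of our own. Dominance then gives (14). Whenever $P$ violates (15), we abandon the offending branch and try again beyond the other branches. The weight that $P$ has put on the abandoned branch cannot be used against us a second time.

*Proof.* Let $z_1,z_2,\dots$ be a computable prefix-free code with $|z_n|\le2\log_2n+1$. Then

$$\mu(z_n)/2\ge B^{-|z_n|}/2\ge(2n)^{-2B}.$$

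*The construction.* For each $n\ge1$ and integer $s\ge0$ we enumerate a semimeasure $\nu_{n,s}$, written $\nu$ for short. Initially $\nu$ is $2^{-s}$ on the prefixes of $z_n$ and zero elsewhere.

Some strings become *active*. An active string $x$ has a rank $j(x)$ and a density $a(x)$. Its *weight* is $\nu(x)=a(x)\mu(x)$. The first active string is $z_n$, with rank 0 and density $2^{-s}/\mu(z_n)$.

The active strings run the following procedure in parallel. Here $j,a,f,L,\theta$ are the data belonging to $x$.

1. Set $\nu(xw)=af(w)\mu(xw)$ for $1\le|w|\le L$.

2. Enumerate $P$ until a string $y$ with $1\le|y|\le L$ is found such that
$$P(xy)>a\,(8f(y)+\theta)\,\mu(xy). \tag{18}$$
If there is no such $y$, the procedure waits forever, and we call $x$ *final*.

3. Let $v$ be $y$ without its last bit, and let $y'$ be the other one-bit extension of $v$. Put
$$\kappa=\frac{\mu(xv)-f(y)\mu(xy)}{\mu(xy')},$$
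so that $1\le\kappa\le B$. For $1\le|w|\le L$, leave $\nu(xw)$ unchanged if $w$ extends $y$. Raise it to $\kappa a\mu(xw)$ if $w$ extends $y'$. Raise it to $a\mu(xw)$ otherwise.

4. Activate every $xw$ such that $|w|=L$ and $w$ does not extend $y$. If $w$ extends $y'$, give $xw$ rank $j+1$ and density $\kappa a$. Otherwise give it rank $j$ and density $a$.

The values of $\nu$ only increase. Each value assigned is a computable real, and (18) can be recognized when it holds. So $\nu_{n,s}$ is enumerable, uniformly in $n$ and $s$.

Step 1 preserves the semimeasure inequality, by (13). After step 3, consider $xw$ with $|w|<L$. If $w$ extends $y$, the inequality at $xw$ still follows from (13). If $w=v$, it is an equality by the choice of $\kappa$. For every other $w$ it is an equality because $\mu$ is a measure. Beyond a string $xw$ with $|w|=L$, the values stay zero unless $xw$ becomes active. So $\nu_{n,s}$ is a semimeasure.

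*Dominance.* Add the $\nu_{n,s}$ over the enumerable set of pairs with $2^{-s}<P(z_n)$. The total mass is at most $2\sum_nP(z_n)\le2$. Hence there is a single $\gamma\in(0,1]$ such that $P\ge\gamma\nu_{n,s}$ for all of these pairs.

Fix $n$ and take the least such $s$. Put $W_0=2^{-s}$, so that $P(z_n)\le2W_0$. Every final string of $\nu_{n,s}$ satisfies (14) by dominance. It satisfies (15) because (18) never holds. The final strings form a prefix-free set.

*Where the weight goes.* When $x$ reaches step 3, its weight divides into three parts. The amount $af(y)\mu(xy)$ is *lost*. The amount $\kappa a\mu(xy')$ is *promoted* to rank $j+1$. The rest passes to strings of rank $j$. The promoted amount satisfies

$$B^{-L}a\mu(x)\ \le\ \kappa a\mu(xy')\ \le\ a\mu(xv)\ \le\ Ba\mu(xy). \tag{19}$$

Let $W_{j+1}$ be the total weight ever promoted to rank $j+1$. By the first inequality in (19), each generation passes on at most the fraction $1-B^{-L_{n,j}}$ of its weight at rank $j$. So the weight remaining at that rank tends to zero with the number of generations, and

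$$W_j=F_j+T_j+W_{j+1}. \tag{20}$$

Here $F_j$ is the weight of the final strings of rank $j$, and $T_j$ is the weight lost at rank $j$. In particular, $W_j$ is nonincreasing.

The strings $xy$ found in step 2 extend $z_n$. They are pairwise incomparable, since all further activity below $x$ takes place below strings incomparable with $xy$. Their $P$-values therefore sum to at most $P(z_n)$. By (18) and (19), each $P(xy)$ exceeds 8 times the amount lost plus $\theta/B$ times the amount promoted. So

$$8\sum_jT_j+\frac1B\sum_j\theta_{n,j}W_{j+1}\le2W_0. \tag{21}$$

Let $j^*$ be the least index with $\theta_{n,0}+\dots+\theta_{n,j^*}\ge8B$. From (21) we get $\sum_jT_j\le W_0/4$ and $W_{j^*+1}\le W_0/4$. Then (20) gives

$$F_0+\dots+F_{j^*}\ge W_0/2.$$

Let $X_n$ consist of the final strings of rank at most $j^*$. They satisfy (16). Each promotion multiplies the density by at most $B$, so $a(x)\le B^{j(x)}W_0/\mu(z_n)$. Therefore

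$$\frac{W_0}{2}\le\sum_{x\in X_n}a(x)\mu(x)\le\frac{W_0}{\mu(z_n)}\sum_{x\in X_n}B^{j(x)}\mu(x),$$

which gives (17). ∎

### The lower bounds

The *path pattern* of depth $L$ has $f(0^i)=1$ for $0\le i\le L$ and $f=0$ elsewhere. Suppose that $x$ satisfies (14) and (15) for this pattern. For $i<L$,

$$P(x0^i1)\le a\theta\mu(x0^i1)\le aB\theta\,\mu(x0^{i+1})\le\frac{B\theta}{\gamma}P(x0^{i+1}).$$

Hence $r(x0^i)\ge e^{-B\theta/\gamma}P(x0^i)/P(x0^{i+1})$. Multiply these inequalities, and use $P(x)\ge\gamma a\mu(x)$ and $P(x0^\ell)\le9a\mu(x0^\ell)$. We get

$$N(x0^\ell)\ge\frac{\gamma}{9}\,e^{-B\theta L/\gamma}\,\frac{\mu(x)}{\mu(x0^\ell)}\qquad(1\le\ell\le L). \tag{22}$$

In part (b) of Theorems 1 and 2, $g$ is unbounded. We can therefore compute

$$q(n,j)=\text{the least } q\ge n \text{ with } G_q\ge n(j+n).$$

Since $G_q$ is nondecreasing, summing a geometric series gives, for $p=1,2$,

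$$\sum_j(j+1)^{p-1}2^{1-q(n,j)}=\sum_{q\ge n}2^{-q}\sum_{0\le j\le G_q/n-n}(j+1)^{p-1}.$$

For fixed $n$ and large $q$, the inner sum is at least $\frac12(G_q/2n)^p$. By (8), then,

$$\sum_h\frac{g(h)^p}{h^2}=\infty\quad\Longrightarrow\quad\sum_j(j+1)^{p-1}2^{-q(n,j)}=\infty\ \text{ for every } n. \tag{23}$$

**To prove Theorem 1(b):** With $q=q(n,j)$, use the path pattern and

$$L_{n,j}=B2^{q+2},\qquad\theta_{n,j}=\min\left(1/n,\ (j+1)2^{-q}\right).$$

The tolerances have an infinite sum, by (23) with $p=2$. So Lemma 2 applies.

Let $x\in X_n$ have rank $j$. By (12), (22) and $\theta\le1/n$, every sequence beginning with $x0^L$ has

$$\ln N\ge2^{q+2}\left(1-\frac{B^2}{\gamma n}\right)-\ln\frac9\gamma.$$

Since $q\ge n$, this is at least $2^q$ for all large $n$, whatever $j$ may be. So $g(\ln N)\ge n(j+n)$ on these sequences.

Now use (22) again, this time with $\theta L\le4B(j+1)$. The sequences beginning with $x0^L$ contribute to the expectation in (2) at least

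$$\frac\gamma9\,\mu(x)\exp\left(cn(j+n)-\frac{4B^2(j+1)}{\gamma}\right).$$

For all large $n$ this is at least $e^nB^j\mu(x)$, again for every $j$. The sets $[x]$ are disjoint, so by (17) the expectation is at least $e^n(2n)^{-2B}$. Letting $n\to\infty$ shows that it is infinite.

**To prove Theorem 2(b):** Use depth 1, the pattern $f(0)=f(1)=0$, and $\theta_{n,j}=2^{-q(n,j)}/n$. Lemma 2 applies, by (23) with $p=1$.

Let $n\ge1/\gamma$, and let $x\in X_n$ have rank $j$. From (14) and (15),

$$r(x)\ge\gamma/\theta_{n,j}\ge2^{q(n,j)}\ge2.$$

So $P(u|x)\ge1/2$ and $g(r(x))\ge n(j+n)$. The step after $x$ alone contributes at least $\frac12\mu(x)e^{cn(j+n)}$ to the expectation in (3). For large $n$ this is at least $e^nB^j\mu(x)$, and (17) finishes the proof as before.

**To prove (6):** Use the path pattern with $L_{n,j}=Bn^2$ and $\theta_{n,j}=1/n$. By (16), all ranks are less than $8Bn$. By (17),

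$$\sum_{x\in X_n}\mu(x)\ge B^{-8Bn}(2n)^{-2B}.$$

For $x\in X_n$, let $\ell$ be least with $\mu(x0^\ell)\le e^{-n^2}\mu(x)$. By (12), $1\le\ell\le L$. By minimality, $\mu(x0^\ell)\ge e^{-n^2}\mu(x)/B$. By (22),

$$\ln N(x0^\ell)\ge n^2-B^2n/\gamma-\ln(9/\gamma).$$

Summing over $x$, we find a constant $A$ such that for all $n$,

$$\mu\left(\ln N\ge n^2-An\right)\ge e^{-n^2-An}.$$

Take $n=\lceil\sqrt h+A\rceil$. Then $n^2-An\ge h$ and $n^2+An=h+O(\sqrt h)$, which gives (6).

**To prove (7):** Let $n$ encode a pair $(m,d)$ of positive integers, by a computable bijection with $n\le(m+d)^2$. Put $\theta_{n,j}=1/d$ and $L_{n,j}=2B^2dm$.

The pattern at $x$ consists of $m$ consecutive blocks of zeros. The first block starts at $v=\Lambda$. For a block starting at $v$, search for an $\ell$ with

$$\frac1{2Bd}<\frac{\mu(xv0^\ell)}{\mu(xv)}<\frac1d.$$

The search ends, since the first ratio below $1/d$ is at least $1/(Bd)$. By (12), $\ell\le B\ln(2Bd)\le2B^2d$. Set

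$$f(v0^i)=\mu(xv0^\ell)/\mu(xv0^i)\qquad(1\le i\le\ell),$$

and start the next block at $v0^\ell$, where $f$ is again 1. Set $f=0$ on all remaining nonempty strings. The product $f(y)\mu(xy)$ is nonincreasing along the zeros and vanishes off them, so (13) holds.

Let $x\in X_n$, and let $v$ be the start of a block. Then $f(v)=1$, $f(v0)\le B/d$ and $f(v1)=0$. By (14) and (15),

$$r(xv)\ge\gamma d/(9B).$$

Choose $d=\lceil9Bt/\gamma\rceil$. Every sequence that passes through $x$ and all $m$ blocks then lies in $S(m,t)$. The ranks are less than $8Bd$ by (16), so (17) gives

$$\mu(S(m,t))\ge(2Bd)^{-m}\,B^{-8Bd}\left(2(m+d)^2\right)^{-2B}.$$

The last factor is at least $e^{-4B(m+d)}$, and $d=O(t)$. This gives (7) and completes the proofs.

## Section 2: Some Consequences of These Bounds

A first improvement of (1) is elementary. The product $N(x)P(x)$ is a measure of total mass at most one, and $\mu\le2^{k_\mu}P$. It follows that $E_\mu N\le2^{k_\mu}$. Hutter and Muchnik (HM07) give an exponential moment bound of this kind for Hellinger errors. Markov's inequality then bounds both $\mu(N\ge t)$ and $\mu(S(1,t))$ by $2^{k_\mu}/t$.

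For the product, Theorem 1 shows that this can be improved, but only slightly. Let $\mu$ be noisy and computable, and let $\alpha$ be rational. A function that for large $N$ equals

$$N\exp\frac{\sqrt{\ln N}}{(\ln\ln N)^\alpha},$$

and is bounded for smaller $N$, has finite expectation exactly when $\alpha>1/2$. The constant $c$ is absorbed by applying the theorem with a slightly smaller $\alpha$. In particular, $E_\mu N^{1+\varepsilon}=\infty$ for every $\varepsilon>0$, even for the uniform distribution.

For the separate factors, the improvement is large. For every computable source, Solomonoff's summand $\ln r_i$ can be replaced by $P_i(u)\,r_i^p$ for any $p$, or by $P_i(u)\exp(r_i^{1-\varepsilon})$, and the expected sum stays finite. For noisy computable sources it cannot be replaced by $P_i(u)\exp(\varepsilon r_i/\ln(2r_i))$.

Theorem 3 also shows that Solovay's events occur in clusters. For a noisy computable source, both $S(1,t)$ and $S(\lfloor t/\ln t\rfloor,t)$ have probability $\exp(-t^{1+o(1)})$. For fixed large $t$, every limit point of $-\frac1m\ln\mu(S(m,t))$ as $m\to\infty$ lies between $\ln t$ and $\ln t+\ln C$. So the charge $\ln t$ that (1) assigns to such an event is far too small for the first one. Averaged over many of them, it is correct up to an additive constant.

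Solovay's result (LV97 p. 301) says that $r(x)$ is unbounded. A proof is written out by Lattimore, Hutter and Gavane (LHG11). It moves a single piece of weight away from each branch that $P$ is seen to support, and this is the starting idea of Lemma 2. Keeping track of lengths in that proof gives $\mu(S(1,t))\ge\exp(-O(t\ln^2t))$ for noisy sources. That is too weak for Theorem 2(b) and very far from (6). Lemma 2 adds control of a whole pattern, and of the total probability of the places where it appears.

Hutter and Muchnik (HM07) and Lattimore and Hutter (LH15) used semimeasures that leave a neighbouring branch without weight, as our path pattern does. They obtained nonconvergence on individual Martin-Löf random sequences. Bauwens and Kuznetsov (BK26) use games between semimeasures to bound worst-case errors on selected bits. These results concern individual sequences and do not give the probabilities studied here.

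Inequality (11) comes from a known device: $P/\mu$ cannot fall far below its previous maximum. It underlies the comparison of randomness deficiencies (Ga80, No16) and the insurance strategies of Dawid et al. (DRSSVV11). The case $m=1$ of (5) follows quickly from that device. The supermartingale $V$ is in the spirit of the Azéma–Yor processes used for drawdown constraints (CEO12). Here it turns (11) into the extra power of $N$ in (10).

Our results have three limitations.

- The constants depend on $\mu$, and we do not claim the linear dependence on $k_\mu$ that (1) has.
- The lower bounds need some assumption on $\mu$. If $\mu$ is concentrated on one computable sequence, then $N\le2^{k_\mu}$ with probability one. We have not determined the weakest assumption that suffices.
- Logarithmic factors separate the upper and lower bounds in Theorem 3. They cannot simply be deleted from the upper bounds. For example, replacing $\sqrt h/\ln h$ by $\sqrt{h/\ln h}$ in (4) would contradict Theorem 1(b).

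## Appendix: Enumerable Semimeasures and Universal Machines

A *semimeasure* is a nonnegative function $\nu$ on strings with $\nu(\Lambda)\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$. Its values on any prefix-free set of extensions of $x$ sum to at most $\nu(x)$.

A real function is *enumerable* if it is the limit of a computable nondecreasing sequence of rational approximations. It is *computable* if it can be calculated to any prescribed accuracy.

The output probabilities of a monotone machine with fair random input form an enumerable semimeasure. Conversely, every enumerable semimeasure agrees on nonempty strings with one obtained in this way (ZL70; LV97, Section 4.5). A universal machine simulates any other after reading a fixed input prefix. So for each enumerable semimeasure $\nu$ there is a $\gamma>0$ with $P\ge\gamma\nu$. By rescaling, the condition $\nu(\Lambda)\le1$ may be weakened to $\nu(\Lambda)<\infty$, as we did in Lemmas 1 and 2.

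The proofs use nothing else about $M$. Theorems 1–3 therefore hold for every enumerable semimeasure with this dominance property, including every universal Bayesian mixture.
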